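\documentclass[11pt, reqno, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{On the Oversampling Rate Needed for Stable Second-Order $1$-bit Sigma-Delta Quantization at Any Amplitude Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A greedy $1$-bit Sigma-Delta ($\Sigma\Delta$) scheme turns the samples $y_n=f(n/\lambda)$ of a bandlimited signal into bits through the recursion
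\[
q_n=\sign((h*v)_n+y_n),\qquad v_n=(h*v)_n+y_n-q_n .
\]
It is stable if $v$ is bounded uniformly over the admissible signals and initial states. For the minimally supported second-order filter of length $k+1$, $k\ge3$, Joy, Krahmer and Lupoli recently proved stability for amplitudes $\mu<1-e^2/(k+1)^2$ under sufficient oversampling.

We remove both restrictions and estimate the required oversampling from above and below. Let $\eps=1-\mu$ and
\[
\Lambda=\frac1{k\eps}+\frac{k}{\log(2+k^2\eps)} .
\]
For every $k\ge1$, $\mu<1$ and $\eta>0$, the scheme is stable once $\lambda\ge C_\eta(1+\frac1{k^2\eps})^{\eta}\Lambda$, with $\|v\|_\infty\le C_\eta(1+\frac1{k\eps})$. This includes the classical greedy second-order scheme, $k=1$. Conversely, if $k\eps$ is below an absolute constant, stability fails for $1\le\lambda\le c\Lambda$, and the state bound has the optimal order. The uniform stability statement is false for $\eta=0$.
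\end{abstract}

\section{Introduction}
An analog-to-digital converter can obtain its accuracy either from a fine alphabet or from a high sampling rate. $\Sigma\Delta$ quantization \cite{IYM} takes the second route. It samples far above the Nyquist rate and chooses one bit per sample, using an internal state to make neighboring errors cancel. The standard error bounds are proportional to the size of this state \cite{DD}, so the first question about any scheme is whether the state stays bounded.

For second-order schemes, this question has been approached in three ways. The first treats the classical double-loop modulator with special inputs, mainly constant ones \cite{HZ,PL,FF}. The second admits all sequences bounded by some $\mu<1$, but adapts the quantization rule to $\mu$ \cite{Y,DD}. The third keeps the greedy rule and lengthens the feedback filter until an $\ell^1$ criterion applies \cite{G,DGK}. This requires a length of order $(1-\mu)^{-1}$.

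Joy, Krahmer and Lupoli \cite{JKL} showed that the smoothness of a bandlimited input reduces this length to order $(1-\mu)^{-1/2}$. To our knowledge, theirs is the strongest guarantee available for these filters; see also the discussion in \cite{KL}, where amplitudes close to one are needed for halftoning. It does not say whether the filter has to grow at all, nor how much oversampling is necessary. It also does not cover the classical greedy scheme, whose stability for bandlimited inputs is described in \cite{JKL} as observed but unproved.

We prove that the filter need not grow. Every minimally supported second-order filter, including the classical one, is stable at every amplitude below one if the sampling rate is high enough. We also construct bandlimited inputs showing that our rate is nearly optimal whenever the filter is shorter than a small constant times $(1-\mu)^{-1}$.

Section 2 fixes the setting and states the results. Section 3 constructs the destabilizing inputs. Section 4 proves stability, first for long filters by following trajectories, and then for fixed filters by an energy argument.

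\section{Background and Main Result}
\subsection{Sigma-Delta quantization}
For $0<\mu<1$, let $\B_\mu$ be the set of real $f\in L^2(\R)$ with $\|f\|_\infty\le\mu$ whose Fourier transform $\int f(t)e^{-2\pi i\xi t}dt$ is supported in $[-\frac12,\frac12]$. Such functions are entire of exponential type at most $\pi$. We use two standard facts \cite{Boas}: an entire function $F$ of type at most $\omega$ with $|F|\le1$ on $\R$ satisfies $|F(z)|\le e^{\omega|\operatorname{Im}z|}$ and Bernstein's inequality $\|F^{(m)}\|_\infty\le\omega^m$.

Given a rate $\lambda\ge1$, samples $y_n=f(n/\lambda)$, a filter $h=(h_1,\dots,h_{k+1})$ and initial values $v_{-k-1},\dots,v_{-1}\in[-1,1]$, the greedy scheme is
\begin{equation}\label{scheme}
q_n=\sign\bigl((h*v)_n+y_n\bigr),\qquad v_n=(h*v)_n+y_n-q_n\qquad(n\ge0),
\end{equation}
with $\sign(0)=1$.

\begin{definition}\label{def:stable}
Let $M(h,\mu,\lambda)$ be the supremum of $\|v\|_\infty$ over all $f\in\B_\mu$ and all initial values in $[-1,1]^{k+1}$. The scheme is \emph{stable} if $M(h,\mu,\lambda)<\infty$.
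\end{definition}

\subsection{Second-order filters}
Write $\Delta x_n=x_n-x_{n-1}$, and let $\delta_0$ be the unit impulse.

\begin{definition}
A filter $h$ is a \emph{monotone second-order filter} if $\delta_0-h=\Delta^2g$, where $g$ is supported in $\{0,\dots,k-1\}$ and $1=g_0>g_1\ge\dots\ge g_k=0$.
\end{definition}

We put $\gamma=\sum_jg_j$ and $\alpha_j=g_{j-1}-g_j$ for $1\le j\le k$, so that $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. The main example is the minimally supported filter of \cite{G},
\[
h^{(k)}=\Bigl(\frac{k+1}k,0,\dots,0,-\frac1k\Bigr),\qquad g_j=1-\frac jk,\quad \alpha_j=\frac1k,\quad\gamma=\frac{k+1}2 .
\]
For $k=1$ this gives the classical scheme $\Delta^2v=y-q$.

Extend $v$ by $v_n=v_{-k-1}$ for $n<-k-1$, and define
\[
u=g*v,\qquad s=\Delta u,\qquad \eps=1-\mu,\qquad d_n=1-y_n\in[\eps,2].
\]
From these definitions and \eqref{scheme},
\begin{gather}
v_n=\sum_{j=1}^k\alpha_jv_{n-j}+s_n\quad(n\in\mathbb Z),\qquad \Delta s_n=y_n-q_n\quad(n\ge0),\label{renewal}\\
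q_nv_n=|(h*v)_n+y_n|-1\ge-1\quad(n\ge0).\label{signrule}
\end{gather}
Thus $s$ drops by $d_n$ when $q_n=1$ and rises by $1+y_n$ when $q_n=-1$. These relations are invariant under $(v,q,y)\mapsto(-v,-q,-y)$, which is the symmetry we refer to below. Intervals used as index ranges consist of integers.

\subsection{Main result}
The $\ell^1$ criterion states that $M(h,\mu,\lambda)\le1$ if $\|h\|_{\ell^1}+\mu\le2$; see \cite{G} or \cite[Proposition 2.4]{JKL}. For $h^{(k)}$ this condition reads $k\eps\ge2$. The main theorem of \cite{JKL} asserts stability when
\begin{equation}\label{JKL}
k\ge3,\qquad \eps>\frac{e^2}{(k+1)^2},\qquad \lambda\ge\frac{16e\mu}{k\eps\,\bigl(\eps-e^2/(k+1)^2\bigr)} .
\end{equation}
Our results are expressed through
\[
\rho=k^2\eps,\qquad \Lambda=\frac1{k\eps}+\frac k{\log(2+\rho)} .
\]

\begin{theorem}[Stability]\label{thm:stab}
Let $k\ge1$, $0<\mu<1$ and $\eta>0$.
\begin{itemize}
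\item[i)] There is $C_\eta$, depending only on $\eta$, such that
\[
\lambda\ge C_\eta\Bigl(1+\frac1\rho\Bigr)^{\eta}\Lambda\quad\Longrightarrow\quad M(h^{(k)},\mu,\lambda)\le C_\eta\Bigl(1+\frac1{k\eps}\Bigr).
\]
\item[ii)] Let $\ell=\log(2+1/\rho)$. There is an absolute constant $C$ such that $k\ge C\ell^2$ and $\lambda\ge C\ell\Lambda$ imply $M(h^{(k)},\mu,\lambda)\le7+18/(k\eps)$.
\item[iii)] For every monotone second-order filter $h$ there is $C_{h,\eta}$ such that $\lambda\ge C_{h,\eta}\,\eps^{-1-\eta}$ implies $M(h,\mu,\lambda)\le C_{h,\eta}/\eps$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:low}
There are an absolute constant $c>0$ and constants $c_k>0$ with the following properties.
\begin{itemize}
\item[i)] If $k\eps\le c$ and $1\le\lambda\le c\Lambda$, then $M(h^{(k)},\mu,\lambda)=\infty$.
\item[ii)] If $\eps\le c_k$ and $1\le\lambda\le c_k\eps^{-1}\log(1/\eps)$, then $M(h^{(k)},\mu,\lambda)=\infty$.
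\item[iii)] If $k\eps\le c$, then $M(h^{(k)},\mu,\lambda)\ge c/(k\eps)$ for every $\lambda\ge1$.
\end{itemize}
\end{theorem}

For fixed $k$ and $\mu\to1$, the rate above which stability holds is therefore $(1-\mu)^{-1-o(1)}$. By Theorem \ref{thm:low} ii), one cannot take $\eta=0$.

In the range \eqref{JKL} one has $\rho\ge1$. There Theorem \ref{thm:stab} only requires $\lambda\ge Ck/\log(2+\rho)$, which is optimal up to an absolute constant if $k\eps\le c$. Outside the range of the $\ell^1$ criterion, this rate is at most a constant times the one in \eqref{JKL}. For the shortest filters allowed by \eqref{JKL}, its order is $\eps^{-1/2}$ instead of at least $\eps^{-3/2}$. We have not optimized the constants.

\section{Instability for bandlimited inputs}
Throughout this section $h=h^{(k)}$, and the initial state is the critical trigger of \cite{JKL}: $v_{-1}=1$ and $v_n=-1$ for $n<-1$. Hence $s_{-1}=2$, $u_{-1}=2-\gamma$, and $s_n=0$ for $n<-1$. We write $S_n=\max_{i\le n}|s_i|$. Implied constants are absolute.

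\subsection{Preliminary estimates}
We first show that the bits follow the sign of $u$ outside a strip.

\begin{lemma}\label{lem:strip}
For $n\ge0$,
\begin{equation}\label{strip}
q_nu_n\ge-5kS_n .
\end{equation}
Moreover, $|v_i-v_j|\le10S_n$ whenever $i,j\le n$ and $|i-j|\le k$.
\end{lemma}
\begin{proof}
Put $\bar u=u/\gamma$. We claim that $|v_n-\bar u_n|\le4S_n$, which is clear for $n<-1$. The numbers $b_j=\frac1k-\frac{g_{j-1}}{k+1}$, $1\le j\le k$, are nonnegative and sum to $\frac12$. By \eqref{renewal},
\[
v_n-\bar u_n=\sum_{j=1}^kb_j(v_{n-j}-\bar u_{n-1})+(1-1/\gamma)s_n .
\]
Inductively, $|v_{n-j}-\bar u_{n-1}|\le4S_n+kS_n/\gamma\le6S_n$, which proves the claim. Both assertions follow, using \eqref{signrule}, $S_n\ge2$ and $k/2\le\gamma\le k$.
\end{proof}

\begin{lemma}\label{lem:launch}
Let $t$ be a positive integer and $\sigma=2+\sum_{n=0}^td_n$. If $\sum_{n=0}^t(t+1-n)d_n\le t/2$ and $10k\sigma\le t$, then $S_t\le\sigma$ and $t\le u_t\le3t$.
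\end{lemma}
\begin{proof}
Suppose that $n\le t$ is the first index with $q_n=-1$. Then $s_n=4-\sum_{i=0}^nd_i$, and \eqref{renewal}, \eqref{signrule} give $1\ge v_n\ge-1+s_n$. Hence $\sum_{i=0}^nd_i\ge2$, which implies $S_n\le\sigma$ and $n\ge3t/4$. But then
\[
u_n\ge2-\gamma+2(n+1)-\sum_{i=0}^n(n+1-i)d_i\ge t-k>5k\sigma,
\]
contradicting \eqref{strip}. So $q=1$ on $[0,t]$. The first inequality above is then an equality at $n=t$, and the assertions follow.
\end{proof}

If $3\le t\le1/(10\eps)$, a term $2\eps$ in each $d_n$ contributes at most $1$ to $\sigma$ and at most $t/4$ to the weighted sum. We use this in every application of the lemma.

\begin{lemma}\label{lem:kernel}
For each integer $m\ge2$ there is an even probability density $\psi_{m,\lambda}$ of exponential type $\pi/(2\lambda)$ whose mass outside $(-D,D)$ is at most $2^{1-m}(3m\lambda/D)^3$ for all $D\ge3m\lambda$.
\end{lemma}
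\begin{proof}
Normalize $(\sin(\omega x)/(\omega x))^{2m}$, where $\omega=\pi/(4m\lambda)$. Since $(\sin x/x)^2\ge\frac12$ on $[-1,1]$, the mass in question is at most $2^m(\omega D)^{1-2m}$. Now use $\omega D\ge2D/(3m\lambda)\ge2$.
\end{proof}

Our inputs will come from real entire functions $F$ of type at most $\pi/(2\lambda)$ with $|F|\le\mu$ on $\R$. For small $a>0$, the function $f(t)=F(\lambda t)\sin(at)/(at)$ belongs to $\B_\mu$ and satisfies
\begin{equation}\label{window}
|y_n-F(n)|\le\eps
\end{equation}
on any prescribed finite range. The scheme is causal and $\|u\|_\infty\le\gamma\|v\|_\infty$. To prove $M=\infty$, it thus suffices to derive from \eqref{window} explicit lower bounds for $|u|$, at prescribed times, that tend to infinity.

\begin{proof}[Proof of Theorem \ref{thm:low} iii)]
Take $F\equiv\mu$ and $t=\lfloor1/(10\eps)\rfloor$. For small $k\eps$, Lemma \ref{lem:launch} gives $\|v\|_\infty\ge t/k$.
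\end{proof}

\subsection{Pulse inputs for short filters}
One may think of $u$ as the height of a bouncing ball. We push the ball down while it is high and let it rebound while $d_n$ is small.

Let $\delta$ be the reciprocal of a large integer, let $\kappa>0$ be small in terms of $\delta$, and assume $\rho\le\rho_1$, where $\rho_1>0$ is small in terms of both. All three are absolute constants. Put $p_0=k/\delta$, and let $T_0$ be the largest multiple of $10^4$ such that $t_0:=p_0T_0/100\le1/(10\eps)$. Then
\[
t_0\ge\frac1{20\eps},\qquad T_0\ge\frac{5\delta}{k\eps}\ge\frac1\kappa,\qquad \nu:=\frac{10^4p_0}{T_0}\le\frac{2000\rho}{\delta^2}\le\delta .
\]
Define
\[
p_j=8^jp_0,\qquad T_j=8^jT_0,\qquad t_{j+1}=t_j+T_j,\qquad E=\bigcup_{j\ge0}\bigl(t_j,\,t_j+10^{-4}T_j\bigr]\subset\R,
\]
and let $D_n$ be the distance from $n$ to $\partial E$. The $j$-th pulse of $\nu\one_E$ has sum $p_j$.

\begin{prop}\label{prop:pulse}
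Suppose that
\begin{equation}\label{pulse}
|d_n-\nu\one_E(n)|\le2\eps+\nu\min\{1,(\kappa T_j/D_n)^3\}\qquad(j\ge0,\ 0\le n\le t_{j+1}).
\end{equation}
Then, for all $j\ge0$,
\begin{equation}\label{pulseind}
S_{t_j}\le p_j/4,\qquad p_jT_j/1000\le u_{t_j}\le p_jT_j/16 .
\end{equation}
\end{prop}
\begin{proof}
In Lemma \ref{lem:launch} with $t=t_0$, we have $\sigma\le3+O(\kappa p_0)\le p_0/4$, and the weighted sum is at most $t_0/4+O(\kappa^2p_0T_0)\le t_0/2$. Also $10k\sigma\le t_0$, because $k\le\delta^2T_0$. This proves \eqref{pulseind} for $j=0$.

Assume \eqref{pulseind} for $j$, and write $p=p_j$, $T=T_j$. Then $k\le\delta p\le\delta^2T$ and $\eps T\le10\delta^2p$. The errors in \eqref{pulse}, summed over $(t_j,t_{j+1}]$, are at most $2\eps T+O(\kappa p)\le\delta p$. Put $Z=15kp=O(\delta p^2)$. As long as $S_{n-1}\le2p$, we have $S_n\le3p$, so \eqref{strip} gives $q_n=\sign u_n$ whenever $|u_n|>Z$. The motion described next keeps $|s|\le2p$, so this rule applies throughout by induction on $n$.

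\emph{Pulse.} While $q=1$ during the pulse, $s$ decreases by at most $(1+\delta)p$ and $u$ changes by at most $2pT/10^4$. Hence $u$ stays above $Z$, and $q=1$ for the whole pulse. At its end, $u\le pT/15$ and $s=-p'$ with $\frac23p\le p'\le\frac43p$. The remaining $d_n$ up to time $t_{j+1}$ sum to at most $\delta p$.

\emph{Descent.} We have $s=-p'+O(\delta p)$ until $u\le Z$, which takes at most $T/5$ steps. Since $|\Delta s|\le2$ for either bit, $u$ then crosses $[-Z,Z]$ in $O(k)$ steps, during which $s$ changes by $O(k)=O(\delta p)$.

\emph{Rebound.} Let $n_1$ be the first subsequent index with $u_{n_1}<-Z$. Then $q=-1$ until $u$ returns to $[-Z,\infty)$. For $0\le i\le\frac65p'$, up to and including the return,
\[
s_{n_1+i}=2i-p'+O(\delta p),\qquad u_{n_1+i}=i(i-p')+O(\delta p^2).
\]
The first formula excludes a return with $i\le p'/4$. The second then places the return at $i=p'+O(\delta p)$, where $s=p'+O(\delta p)$.

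\emph{Ascent.} The strip is crossed again in $O(k)$ steps. Afterwards $q=1$ and $s=p'+O(\delta p)\ge p/2$ until time $t_{j+1}$, which is at least $T/2$ steps later.

Consequently $S_{t_{j+1}}\le2p$ and $pT/4\le u_{t_{j+1}}\le2pT$. This gives \eqref{pulseind} for $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low} i) for $\rho\le\rho_1$]
Here $\Lambda=O(1/(k\eps))$, so $6\lambda\le\kappa T_0$ if $c$ is small. Take $F=\mu-\nu\one_E*\psi_{2,\lambda}$. Lemma \ref{lem:kernel} and \eqref{window} give \eqref{pulse}.
\end{proof}

The pulses have height of order $\eps$ when $k$ is fixed, and only positive times matter. We can therefore resolve them at a higher rate by allowing a larger deviation at negative times. We use a square-root substitution familiar from extremal problems for entire functions.

\begin{proof}[Proof of Theorem \ref{thm:low} ii)]
For small $c_k$ we have $\rho\le\rho_1$. Let
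\[
L=\log\frac1\eps,\qquad \xi(x)=\sqrt{\frac x\lambda\Bigl(\frac x\lambda+L\Bigr)},\qquad E'=\xi(E)\cup(-\xi(E)),\qquad \Phi=\one_{E'}*\psi_{2,2}.
\]
The function $\Phi$ is even, real and of type at most $\pi/4$. Hence $F(x)=\mu-\nu\Phi(\xi(x))^2$ is entire of type at most $\pi/(2\lambda)$. For real $x$, the number $\xi(x)$ is either real, or purely imaginary of modulus at most $L/2$. So $\Phi(\xi(x))$ is real, and
\[
0\le\nu\Phi(\xi(x))^2\le\nu e^{\pi L/4}\le2000\,\delta^{-2}k^2\eps^{1-\pi/4}\le1\le2\mu
\]
for small $c_k$. Thus $|F|\le\mu$ on $\R$.

We have $t_{j+1}\le p_0T_j$ and $\lambda/L\le c_k/\eps\le c_kp_0T_j$. Therefore, on $(0,t_{j+1}]$,
\[
\xi'(x)\ge\frac12\sqrt{\frac L{\lambda x}}\ge\frac1{2\sqrt{c_k}\,p_0T_j}\ge\frac{12}{\kappa T_j}
\]
if $c_k$ is small. Since $t_{j+1}\in\partial E$, the distance from $\xi(n)$ to $\partial E'$ is at least $12D_n/(\kappa T_j)$ for $0\le n\le t_{j+1}$. Lemma \ref{lem:kernel} now gives $|\Phi(\xi(n))^2-\one_E(n)|\le\min\{1,(\kappa T_j/D_n)^3\}$, and \eqref{pulse} follows.
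\end{proof}

\subsection{Alternating inputs for long filters}
For long filters we reverse the sign of the input while the state is large. This mechanism appears in \cite{Y} and \cite[Section 3]{JKL} for sequences with jumps. Here the reversals are bandlimited and their times are fixed in advance.

\begin{proof}[Proof of Theorem \ref{thm:low} i) for $\rho>\rho_1$]
Let $B=2400$ and $A=750B$. Fix a small absolute constant $\beta>0$, and then take $c$ small. Since $k>\rho_1/c$, we may assume $k\ge400$. Put
\[
\tau=\lfloor k/200\rfloor,\qquad t_j=A^j\lfloor1/(10\eps)\rfloor,\qquad \theta=\frac\beta{1+\rho},\qquad m=\lceil\log_2(4/\theta)\rceil .
\]
As $\Lambda=O(k/\log(2+\rho))$, we have $6m\lambda\le\tau$. Let $Y:\R\to\{\pm\mu\}$ equal $\mu$ to the left of $t_0+\tau/2$ and change sign at each $t_j+\tau/2$. Take $F=Y*\psi_{m,\lambda}$. At distance $D\ge\tau/2$ from the jumps, $|F-Y|\le\theta(\tau/(2D))^3$. With \eqref{window}, this gives $(-1)^jy_n\le0$ on $(t_j+\tau,t_{j+1}]$ and
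\begin{equation}\label{tail}
\sum_{t_j+\tau<n\le t_{j+1}}\bigl(1+(-1)^jy_n\bigr)\le2\eps t_{j+1}+O(\theta k).
\end{equation}
We prove by induction that
\begin{equation}\label{sqind}
(-1)^ju_{t_j}\ge\max\{BS_{t_j}(k+S_{t_j}),\ \eps t_j^2\}.
\end{equation}

In Lemma \ref{lem:launch} with $t=t_0$, we have $\sigma\le3+O(\theta k)\le k$, and the weighted sum is at most $t_0/4+O(\theta k^2)$. Since $\theta k^2\le\beta/\eps$ and $k\le c/\eps$, the lemma applies and $2Bk\sigma\le t_0$. This proves \eqref{sqind} for $j=0$.

For the induction step, assume by symmetry that $j$ is even. Write $t=t_j$, $t'=At$ and $S=S_t$. From $|u_t|\le\gamma+(t+2)S\le2tS$ and \eqref{sqind} we get $k+S\le2t/B$.

\smallskip\noindent\textbf{Step 1: $|s|$ becomes large.}
Suppose that $q=1$ on $(t+\tau,2t]$. Then $s$ drops by at least one at each of these steps, so
\[
u_{2t}\le2tS+t(S+k)-(t-\tau)^2/2\le6t^2/B-t^2/3 .
\]
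This is impossible, since \eqref{strip} gives $u_{2t}\ge-15kt\ge-30t^2/B$. Let $n\in(t+\tau,2t]$ be the first index in this range with $q_n=-1$, and put $S'=S_n\le3t$. The same rate of decrease gives $n-t\le2S'+k$. By \eqref{strip},
\[
u_t\le u_n+(n-t)S'\le6S'(k+S').
\]
Together with \eqref{sqind}, this yields
\[
S'\ge20S\ge40,\qquad S'\ge\frac{\eps t}{12}\min\Bigl\{\frac1{20k\eps},\frac1{\sqrt\eps}\Bigr\}.
\]
The last bound exceeds $80\eps t'$ for small $c$. It is also at least an absolute constant times $k/(1+\rho)$. Hence, for small $\beta$, the sum in \eqref{tail} is at most $S'/20$.

\smallskip\noindent\textbf{Step 2: $s$ is almost nonincreasing.}
We claim that
\begin{equation}\label{almost}
s_{i'}\le s_i+S'/5\qquad(t\le i\le i'\le t').
\end{equation}
By \eqref{renewal}, $\Delta(v-s)_l=(v_{l-1}-v_{l-k-1})/k$. Lemma \ref{lem:strip} therefore bounds the total variation of $v-s$ on $[t,t+\tau]$ by $10S'\tau/k\le S'/20$.

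Let $t\le i\le i'\le t+\tau$. By \eqref{strip} and \eqref{sqind}, $q_t=1$. If $l\le i$ is the last index with $q_l=1$, then $s_i\ge s_l$ and $v_l\ge-1$, so $v_i\ge-1-S'/20$. If $s_{i'}>s_i$, let $l'$ be the last index in $(i,i']$ with $q_{l'}=-1$. Then
\[
s_{i'}\le s_{l'}\le s_i+v_{l'}-v_i+S'/20\le s_i+2+S'/10 .
\]
After time $t+\tau$ we use $\Delta s_l\le1+y_l$, which allows a further increase of at most $S'/20$. This proves \eqref{almost}.

\smallskip\noindent\textbf{Step 3: conclusion.}
By \eqref{almost}, $s\le S+S'/5<S'$ on $[t,t']$. So $s$ takes the value $-S'$ in $(t,n]$, and $s\le-\frac45S'$ on $[n,t']$. Thus
\[
-u_{t'}\ge\tfrac45S'(t'-2t)-5kS'\ge\tfrac12S't' .
\]
Lemma \ref{lem:strip} gives $v\le1+10S'$ on $[n-k,n]$. As $s\le0$ afterwards, \eqref{renewal} extends this bound up to time $t'$. For $n<i\le t'$ it follows that $s_i\ge-2-10S'$ if $q_i=1$, while $s_i\ge s_{i-1}$ if $q_i=-1$. Hence $S_{t'}\le11S'\le33t$, and
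\[
BS_{t'}(k+S_{t'})\le374BS't\le\tfrac12S't',\qquad \eps t'^2\le\tfrac12S't' .
\]
This proves \eqref{sqind} for $j+1$.
\end{proof}

\section{Stability at every amplitude below one}
We now fix $f\in\B_\mu$ and arbitrary initial values in $[-1,1]^{k+1}$. After collecting the consequences of smoothness, we treat long filters and fixed filters separately.

\subsection{Local behavior of the input}
Bernstein's inequality gives $|\Delta y_n|\le\pi/\lambda$. With Taylor's theorem, it shows that on every real interval of length $N$, the function $1-f(x/\lambda)$ is within
\[
\theta_m(N):=\Bigl(\frac{9N}{m\lambda}\Bigr)^m
\]
of a polynomial of degree less than $m$. We combine this with the inequalities of Markov and Chebyshev \cite{BE}: for a polynomial $P$ of degree at most $m$ and real intervals $I\subset J$, the supremum norms satisfy
\[
\|P'\|_I\le\frac{2m^2}{|I|}\|P\|_I,\qquad \|P\|_J\le\Bigl(\frac{4|J|}{|I|}\Bigr)^m\|P\|_I .
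\]

\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $a,b$ be integers with $b-a\ge4m^2$, and let $I$ be the real interval $[a,b]$.
\begin{itemize}
\item[i)] If $\deg P\le m$, then $\|P\|_I\le2\max_{a<n\le b}|P(n)|$.
\item[ii)] If $\bar d$ is the mean of $d_{a+1},\dots,d_b$ and $J\supset I$ is an interval, then
\[
d_n\le17m^2\Bigl(\frac{4|J|}{b-a}\Bigr)^m\bigl(\bar d+\theta_m(|J|)\bigr)\qquad(n\in J).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Markov's inequality, $|P|\ge\frac12\|P\|_I$ on a subinterval of $I$ of length $(b-a)/(4m^2)\ge1$. This subinterval contains at least $(b-a)/(8m^2)$ integers of $(a,b]$. We obtain i), and also $\|P\|_I\le\frac{16m^2}{b-a}\sum_{a<n\le b}|P(n)|$. For ii), apply this bound and Chebyshev's inequality to the Taylor polynomial on $J$.
\end{proof}

\subsection{Trajectories for long filters}
Let $h=h^{(k)}$. Following the strategy of \cite{JKL}, we show that large positive and negative excursions do not interact. The argument there compares the peak of an excursion with $k$, which leads to the amplitude restriction. We bound the state shortly before the excursion ends instead.

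\begin{definition}
A \emph{positive trajectory} is a maximal block $(a,b]$, possibly infinite, on which $v_n>1$. It is \emph{separated} if $v_i\ge-2$ for $a-k\le i\le a$. Negative trajectories and their separation are defined symmetrically.
\end{definition}

\begin{lemma}\label{lem:traj}
Let $(a,b]$ be a separated positive trajectory, $x=v+2$ and $H=9+18/(k\eps)$. Then $d_{a+1}\le3/k$, and for $a\le n\le b$,
\[
x_n\le3e^{(n-a)/k},\qquad s_n\le3-\eps(n-a),\qquad x_n\le\min\Bigl\{9+\frac{6(n-a)}k,\ H\Bigr\}.
\]
\end{lemma}
\begin{proof}
We have $x\ge0$ on $[a-k,b]$, $x_a\le3$, and $q=1$ on $(a,b]$. On $(a,b]$, therefore, $x_n\le(1+1/k)x_{n-1}-d_n$. This gives the exponential bound and, as $x_{a+1}>3$, the bound on $d_{a+1}$. By \eqref{renewal}, $s_a\le3$, which gives the bound on $s_n$.

The last bound holds for $n\le a+k$ because $3e<9$. For larger $n$ it follows inductively from $x_n=\frac1k\sum_{j=1}^kx_{n-j}+s_n$. Indeed, $s_n\le3\le6\gamma/k$ preserves the linear bound, and $s_n\le0$ once the linear bound exceeds $H$.
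\end{proof}

\begin{prop}\label{prop:long}
There is an absolute constant $C_0$ such that, for every integer $m\ge1$, the conditions
\[
k\ge C_0m^2,\qquad\lambda\ge C_0m(1+1/\rho)^{1/m}\Lambda
\]
imply $\|v\|_\infty\le7+18/(k\eps)$.
\end{prop}
\begin{proof}
By the $\ell^1$ criterion we may assume $k\eps<2$. Then $\rho<2k$ and $H\le36k/\rho\le36\Lambda$. By Lemma \ref{lem:traj}, it suffices to show that every trajectory is separated.

Suppose not, and consider the first one that is not. By symmetry it is negative; let $n$ be its first index. Then $v_n<-1\le v_{n-1}$, $q_n=-1$, and $v_j>2$ for some $j\in[n-k-1,n-1]$. All earlier trajectories are separated, so $|v_i|\le H$ and $|s_i|\le2H$ for $i<n$. We prove
\begin{equation}\label{twofacts}
y_n\ge0\qquad\text{and}\qquad v_{n-k-1}\le k-1 .
\end{equation}
These give the contradiction $v_n\ge-\frac{k+1}k-\frac{k-1}k+1=-1$.

\smallskip\noindent\textbf{Step 1: the sign of $y_n$.}
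The index $j$ lies in a separated positive trajectory $(a,b]$, and
\begin{equation}\label{mass}
\sum_{a<i\le j}d_i=s_a-s_j\le4H .
\end{equation}
Let $\rho_0$ be a large absolute constant, chosen before $C_0$.

Suppose first that $\rho>\rho_0$. Since $4<x_j\le3e^{(j-a)/k}$, we have $j-a\ge T:=\lceil k/4\rceil$. By \eqref{mass}, the mean of $d$ on $(j-T,j]$ is at most $576/\rho$. The interval $J=[j-T,n]$ has length at most $6T\le3k$. Put $m'=\lfloor\frac1{10}\log\rho\rfloor$. Then $4m'^2\le T$ for large $\rho_0$, and $\theta_{m'}(3k)\le48^{-m'}$ for large $C_0$. Lemma \ref{lem:poly} gives
\[
d_n\le17m'^2\,24^{m'}\bigl(576/\rho+48^{-m'}\bigr)\le17m'^2\bigl(576\rho^{-1/2}+2^{-m'}\bigr)\le1
\]
if $\rho_0$ is large enough.

If $\rho\le\rho_0$, let $i$ be the last index in $(a,j]$ with $d_i\le\frac12$. It exists because $d_{a+1}\le3/k$, and $j-i\le8H$ by \eqref{mass}. Since $k\le\Lambda\log(2+\rho_0)$, we get $d_n\le\frac12+\pi(8H+k+1)/\lambda\le1$ for large $C_0$. In both cases $y_n\ge0$.

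\smallskip\noindent\textbf{Step 2: the slope at the end of a trajectory.}
Suppose that the second inequality in \eqref{twofacts} fails, and now take $j=n-k-1$. Then $x_j>k+1$, and $j$ lies in a separated positive trajectory $(a,b]$ with $b\le j+k$. Lemma \ref{lem:traj} gives $j-a\ge k(k-8)/6\ge16k$. Put
\[
R=1600,\qquad N=\lceil Rm^2H\rceil,\qquad T=\min\{N,\,b-a-k\},\qquad U=g*x .
\]
Then $T\ge4(m+1)^2$ and $\Delta U=s$. On $[a+k,b]$ we have $\Delta^2U=-d$ and
\[
0\le U\le\min\{kH,\ 9k+6(b-a)\}\le\frac{kT}{Rm^2}.
\]
For the last inequality, use the first entry of the minimum if $T=N$. Otherwise $T\ge15k$, the second entry is at most $7T$, and $k\ge7Rm^2$ for large $C_0$.

Since $N\le72Rm^2k/\rho$, the assumption on $\lambda$ gives $\theta:=\theta_m(N)\le(648R/C_0)^m\rho$. Hence $\theta N\le k/(Rm^2)$ for a large $C_0$ independent of $m$. Let $P$ be a polynomial of degree less than $m$ within $\theta$ of $d$ on $[b-T,b]$. Let $Q$ be the polynomial of degree at most $m+1$ with $\Delta^2Q=-P$ that agrees with $U$ at $b-1$ and $b$. Then $|Q-U|\le\theta T^2$ at the integers of $[b-T,b]$. Lemma \ref{lem:poly} i) and Markov's inequality yield
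\[
|s_b|=|Q(b)-Q(b-1)|\le\frac{2(m+1)^2}T\cdot\frac{4kT}{Rm^2}\le\frac k{50}=:\sigma .
\]

\smallskip\noindent\textbf{Step 3: the height near the end.}
Since $x_{b+1}\le3$ and $s_{b+1}\ge-\sigma-2$, identity \eqref{renewal} gives
\[
U_b\le\sum_{l=0}^{k-1}x_{b-l}=k(x_{b+1}-s_{b+1})\le k(5+\sigma).
\]
Along the trajectory $s\ge s_b\ge-\sigma$, so $U\le k(5+3\sigma)$ on $[b-2k,b]$. As $g_l\ge\frac12$ for $0\le l<\lceil k/2\rceil$,
\[
x_j=s_j+\frac1k\sum_{l=1}^kx_{j-l}\le3+\frac2k\bigl(U_{j-1}+U_{j-1-\lceil k/2\rceil}\bigr)\le23+12\sigma<k .
\]
This contradicts $x_j>k+1$ and completes the proof of \eqref{twofacts}.
\end{proof}

\subsection{An energy for fixed filters}
For short filters, trajectories of opposite sign can follow each other directly, and we control them by an energy. A model is the Lyapunov function used for the two-dimensional second-order map by Ward \cite{W}, following work of Zeng on trapping sets. It is the sum of a square and an absolute value. Our version also accounts for the memory of the filter and the varying input.

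Let $h$ be any monotone second-order filter and $w=\Delta v$. In this subsection $C$ denotes constants depending only on $h$. The polynomial $G(\zeta)=\sum_jg_j\zeta^j$ satisfies $(1-\zeta)G(\zeta)=1-\sum_j\alpha_j\zeta^j$. Since $\alpha_1>0$ and $G(1)>0$, it has no zero in the closed unit disc. So $g$ has a causal summable convolution inverse. As $g*\Delta w=\Delta s$ is bounded by $4$, we conclude that
\begin{equation}\label{ws}
|\Delta w_n|\le C,\qquad |s_n-\gamma w_n|\le C .
\end{equation}

\begin{definition}
Let $\chi(s)=\max\{-1,\min\{1,s/4\}\}$. For $n\ge0$, put
\[
K_n=\frac12\sum_{j=0}^{k-1}g_jw_{n-j}^2,\qquad z_n=v_n-\frac{s_n}2,\qquad V_n=K_n+q_nv_n-y_nz_n-q_n\chi(s_n)+4+\frac\gamma4 .
\]
An index $n$ is a \emph{reset} if $n=0$, or if $q_n\ne q_{n-1}$ and $q_ns_n<4$.
\end{definition}

\begin{lemma}\label{lem:energy}
The energy $V$ has the following properties.
\begin{itemize}
\item[i)] $V_n\ge1+s_n^2/(4\gamma)+|z_n|-y_nz_n$. In particular, $|s_n|+|w_n|\le C\sqrt{V_n}$ and $|z_n|\le V_n/\eps$.
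\item[ii)] If $n$ is a reset, then $|v_n|+V_n\le C$.
\item[iii)] If $n$ is not a reset, then $\Delta V_n\le-\frac14(1-q_ny_n)-z_{n-1}\Delta y_n$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Cauchy--Schwarz gives $K_n\ge s_n^2/(2\gamma)$, and \eqref{signrule} gives $q_nv_n\ge|v_n|-2\ge|z_n|-|s_n|/2-2$. Now use $|s_n|/2\le s_n^2/(4\gamma)+\gamma/4$ and \eqref{ws}.

ii) The case $n=0$ is clear. At any other reset, \eqref{signrule} gives $q_nv_n\ge-1$ and $q_nv_{n-1}\le1$. Hence $q_nw_n\ge-2$, while $\gamma q_nw_n\le4+C$ by \eqref{ws}. This bounds $w_n$, and then $v_n$, $s_n$ and $K_n$.

iii) Put $r_n=y_n-q_n$, so that $|r_n|=-q_nr_n=1-q_ny_n$. By \eqref{renewal}, $\sum_j\alpha_jw_{n-j}=w_n-r_n$. Jensen's inequality gives
\[
\Delta K_n=\frac12\Bigl(w_n^2-\sum_j\alpha_jw_{n-j}^2\Bigr)\le w_nr_n-\frac12r_n^2 .
\]
Moreover,
\[
\Delta(qv)_n=q_nw_n+v_{n-1}\Delta q_n,\qquad \Delta(yz)_n=y_n(w_n-r_n/2)+z_{n-1}\Delta y_n .
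\]
Combining these,
\[
\Delta V_n\le-\tfrac12|r_n|-z_{n-1}\Delta y_n+\bigl[v_{n-1}\Delta q_n-\Delta(q\chi(s))_n\bigr].
\]
If $q_n=q_{n-1}$, the bracket is at most $|r_n|/4$. Otherwise $q_ns_{n-1}\ge q_ns_n\ge4$, so $\Delta(q\chi(s))_n=2$. Since $v_{n-1}\Delta q_n=-2q_{n-1}v_{n-1}\le2$, the bracket is then nonpositive.
\end{proof}

\begin{remark}
For the classical scheme $k=1$, the lemma already gives an explicit guarantee. Here $w=s$ and $\gamma=1$. At a reset $|s_n|\le4$ and $|v_n|\le5$, so $V_n\le26$. At other times, $V_{n-1}\le26$ implies $\Delta V_n\le-\eps/4+26\pi/(\eps\lambda)$. Therefore, for every $0<\mu<1$,
\[
\lambda\ge330\,(1-\mu)^{-2}\quad\Longrightarrow\quad\|v\|_\infty\le30/(1-\mu).
\]
\end{remark}

\subsection{Stability for bandlimited functions}
At the lower rate $\eps^{-1-\eta}$, the preceding estimate no longer makes the energy decrease. However, on a window of length $O(1/\eps)$ the input has a bounded number of essentially monotone pieces. We control $V$ where $d$ decreases and $V/d$ where it increases.

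\begin{proof}[Proof of Theorem \ref{thm:stab} iii)]
Let $m=\lceil1/\eta\rceil$. Constants $C$ and $C_1$ depend only on $h$ and $m$. We will choose $D\ge1$ and then $C_*\ge36D$. Assume $\lambda\ge C_*\eps^{-1-\eta}$, and put $N=\lceil D/\eps\rceil$ and $\delta=\pi/C_*$. Then
\begin{equation}\label{small}
|\Delta d_n|\le\frac\pi\lambda\le\delta\eps,\qquad\frac{\pi N}\lambda\le\frac12,\qquad\theta_m(N)\le\frac\eps2 .
\end{equation}

Let $n_0$ be a reset, and suppose that $(n_0,n_1]$ contains no reset, where $n_1\le n_0+N$. By symmetry assume $y_{n_0}\ge0$. Then $y\ge-\frac12$ on $[n_0,n_1]$, and hence $1-q_ny_n\ge d_n/3$ there. Lemma \ref{lem:energy} gives $-2V_n\le z_n\le V_n/d_n$ on $[n_0,n_1]$, and
\begin{equation}\label{drift}
\Delta V_n\le-\frac{d_n}{12}+z_{n-1}\Delta d_n\qquad(n_0<n\le n_1).
\end{equation}

The $m$-th derivative of $f((x-1)/\lambda)-f(x/\lambda)$ is bounded by $(\pi/\lambda)^{m+1}$. By \eqref{small}, $\Delta d_n$ is therefore within $\delta\eps^2/2$ of a polynomial $P$ of degree less than $m$ on $[n_0,n_1]$. According to the sign of $P-\delta\eps^2/2$, we split $(n_0,n_1]$ into at most $m$ blocks. On each block, either $\Delta d_n\le\delta\eps^2$ throughout or $\Delta d_n\ge0$ throughout.

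\smallskip\noindent\textbf{Claim.} \emph{Let $(a,b]$ be such a block. If $V\le A$ on $[n_0,a]$, where $1\le A\le1/(48\delta)$, then $b-a\le24A/\eps$ and $V\le C_1A^{m+1}$ on $[a,b]$.}

\smallskip\noindent\textbf{Case 1:} $\Delta d_n\le\delta\eps^2$.
Considering the two signs of $z_{n-1}$ shows that $z_{n-1}\Delta d_n\le2\delta\eps V_{n-1}$. By \eqref{drift} and induction, $\Delta V_n\le-\eps/24$ on the block. Since $V\ge1$, the claim follows.

\smallskip\noindent\textbf{Case 2:} $\Delta d_n\ge0$.
Now \eqref{drift} gives
\begin{equation}\label{ratio}
\frac{V_n}{d_n}\le\frac{V_{n-1}}{d_{n-1}}-\frac1{12}\qquad(a<n\le b),
\end{equation}
and hence $b-a\le12A/\eps$. Let $t$ be the first index in $(a,b]$ with $(t-a)d_t\ge8m^2$, or $t=b$ if there is none. Since $d_t\le2d_{t-1}$, in either case $(t-a)d_t\le C$.

We first show that
\begin{equation}\label{height}
d_tz_a\le CA .
\end{equation}
Let $a'\in[n_0,a]$ be minimal such that $q=1$ on $(a',a]$, and put $l=a-a'$. Either $a'=n_0$ or $q_{a'}=-1$, so $v_{a'}\le C$. Lemma \ref{lem:energy} i) then gives
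\[
z_a\le C\sqrt A\,(l+1),\qquad\sum_{a'<n\le a}d_n=s_{a'}-s_a\le C\sqrt A .
\]
If $l\le\max\{t-a,4m^2\}$, then $ld_t\le C$. Otherwise, apply Lemma \ref{lem:poly} ii) to $[a',a]\subset[a',t]$. The larger interval has length at most $2l$, and the error term is at most $\eps\le\bar d$. This gives $ld_t\le C\sqrt A$. In both cases \eqref{height} follows.

Let $A'=\max_{[a,t]}V$. Since $|\Delta z_n|\le|w_n|+1\le C\sqrt{A'}$ on $(a,t]$, we have $d_tz_n\le CA+C\sqrt{A'}$ on $[a,t]$. The increments of $d$ on this range are nonnegative and sum to at most $d_t$. Summing \eqref{drift} gives $A'\le CA+C\sqrt{A'}$, so $A'\le CA$.

If $t=b$, we are done. Otherwise $t-a\ge4m^2$, and \eqref{ratio} gives
\[
b-t\le12V_t/d_t\le CA(t-a).
\]
The mean of $d$ on $(a,t]$ is at most $d_t$. Lemma \ref{lem:poly} ii), applied to $[a,t]\subset[a,b]$, thus yields $d_n\le CA^md_t$ on $[t,b]$. By \eqref{ratio}, $V_n\le V_td_n/d_t\le CA^{m+1}$ there. This proves the claim, and we may take $C_1\ge1$.

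\smallskip
Let $A_0\ge1$ bound $V$ at resets, and define $A_{i+1}=C_1A_i^{m+1}$. These numbers do not depend on $D$ or $C_*$. Choose $D=25mA_m$, and then $C_*\ge36D$ so large that $48\delta A_m\le1$. Applying the claim to the successive blocks gives
\[
V\le A_m\ \text{ on }[n_0,n_1],\qquad n_1-n_0\le24mA_m/\eps<N .
\]
Hence every reset is followed by another within $N$ steps, and $V_n\le A_m$ for all $n\ge0$. Lemma \ref{lem:energy} i) now gives $|v_n|\le|z_n|+|s_n|/2\le C/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab} i) and ii)]
For ii), apply Proposition \ref{prop:long} with $m=\lceil\ell\rceil\le2\ell$, noting that $(1+1/\rho)^{1/m}\le e$.

For i), let $m=\lceil1/\eta\rceil$. If $k\ge C_0m^2$, Proposition \ref{prop:long} applies. For the finitely many remaining $k$, we have $(1+1/\rho)^\eta\Lambda\ge k^{-1-2\eta}\eps^{-1-\eta}$, so part iii) applies once $C_\eta$ is large enough.
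\end{proof}

\section{Conclusions and Future Work}
For the second-order filters considered here, any amplitude below one can be reached by oversampling alone. For minimally supported filters with $k\eps\le c$, we have determined the required rate up to a constant when $k^2\eps\ge1$. When $k^2\eps<1$, the upper and lower bounds differ by a factor of at most $C_\eta(k^2\eps)^{-\eta}$, for any $\eta>0$.

For fixed $k$, a gap remains between the lower bound of order $\eps^{-1}\log(1/\eps)$ and the upper bound of order $\eps^{-1-\eta}$. We do not know whether $\eps^{-1}$ times a power of $\log(1/\eps)$ suffices. Our lower bounds also leave open the range $c<k\eps<2$. They show the failure of a uniform state bound, as in Definition \ref{def:stable}, and they use one particular initial state, so the behavior of typical signals is a separate question. Finally, the energy argument is specific to second order, and it would be useful to find a counterpart for higher-order filters.

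\end{document}
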